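# Partial Disentanglement via Missing Edges: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The *partial disentanglement* theorem of Lachapelle and Lacoste-Julien states that a sparse latent model which fits the data recovers the true causal graph, and that this graph dictates which latent factors can remain mixed. We give a short, self-contained proof, including the linear identifiability result that the original argument imports. The true and learned sufficient statistics are two bases of one function space, and each edge missing from the learned graph imposes a linear relation on the true mechanisms. This gives a single rule for temporal and action edges, from which the theorem follows by three choices of indices. The same proof covers some gradient systems that the original assumptions exclude.

## 1 Introduction

*Causal representation learning* (Schölkopf et al., 2021) seeks to recover meaningful variables, and the graph that links them, from unstructured observations. Whether this can be done is a question of *identifiability*: how different can two models be if they produce the same data?

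For latent factors that evolve in time under observed actions, Lachapelle et al. (2022) showed that a sparse graph can pin down every factor, provided it meets a graphical criterion. Lachapelle and Lacoste-Julien (2022, Thm. 8) removed the criterion. Their theorem recovers an arbitrary graph up to relabeling and says which factors may stay entangled. Its proof imports a linear identifiability theorem and adds seven lemmas. Time and actions are handled separately, through the sparsity patterns of four matrix-valued functions, which a chain of inequalities then ties back to the graphs. The later treatment of Lachapelle et al. (2026), which also covers nonparametric transitions, develops entanglement graphs and graph-preserving maps. It has separate theorems for actions, for time and for linear identifiability.

**Contributions:** We prove the theorem of Lachapelle and Lacoste-Julien (Thm. 5 below) directly from the definition of the model. The whole proof is App. A.1–A.3, and it rests on two observations. First, the mixing matrix is a *change of basis* in the space of log-likelihood ratios, which gives its existence, its invertibility and its action on the mechanisms together. Second, one *edge rule* on the joint graph (Lemma 6) can be used twice. It first shows that the two graphs agree, and it then specializes to the definition of consistency. We also note that the proof needs only a rank-one form of time-variability (Cor. 7), and we determine what survives when the decoder's image is not closed (Prop. 8).

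Several ingredients come from earlier work. Removing the noise with characteristic functions follows Khemakhem et al. (2020). Log-ratio identities are used for linear identifiability there and by Roeder et al. (2021), and Xi and Bloem-Reddy (2023) showed that smoothness of the decoder plays no part in it. From Lachapelle et al. (2022) we keep the ideas of testing a span on matrix units, finding a permutation in a determinant, and counting edges. Reading a missing learned edge as a linear relation follows Zhang et al. (2024, Prop. 1) on Markov networks, and Lemma 6 is a directed analogue of their result. The union-support formula of Zheng et al. (2026) is a one-sided version for decoder Jacobians. What we add is the shorter route from these ideas to the full theorem. None of the cited results is used in the proof.

## 2 Background

### 2.1 The latent model

We work in the setting of Lachapelle and Lacoste-Julien (2022), with scalar sufficient statistics as their theorem requires. Given actions $a=(a^0,\dots,a^{T-1})\in\mathcal A^T$, where $\mathcal A\subseteq\mathbb R^{d_a}$, latent vectors $Z^1,\dots,Z^T\in\mathbb R^d$ are drawn in turn from

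$$
p(z^t\mid z^{<t},a^{<t})\;\propto\;\prod_{i=1}^d h_i(z_i^t)\exp\{\mathbf T_i(z_i^t)\,\lambda_i(z^{<t},a^{<t})\}. \tag{1}
$$

These laws share a support $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$. Its nonempty relatively open subsets have positive probability, so no $\mathcal Z_i$ has an isolated point. We write $\mathbf T(z)=(\mathbf T_i(z_i))_i$ and $\lambda=(\lambda_i)_i$.

The observations are $X^t=\mathbf f(Z^t)+N^t$. The *decoder* $\mathbf f$ is a diffeomorphism from $\mathcal Z$ onto $\mathcal X\subseteq\mathbb R^{d_x}$. The noises $N^t\sim\mathcal N(0,\sigma^2I)$ are independent of one another and of all latents and actions.

The *graph* is a binary matrix $G=[G^z\ G^a]$ of size $d\times(d+d_a)$, with $\|G\|_0$ edges. The *mechanism* $\lambda_i$ ignores $z_j^{<t}$ when $G^z_{ij}=0$, and it ignores $a_\ell^{<t}$ when $G^a_{i\ell}=0$. Inclusion between binary matrices means inclusion of their sets of ones.

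A model is a triple $\theta=(\mathbf f,\lambda,G)$, while $h$, $\mathbf T$ and $\sigma$ are common to all models. Throughout, $\theta$ is the ground truth and hats refer to a learned model. The two are *observationally equivalent* if they give the same law to $X^{\le T}$ for every $a\in\mathcal A^T$.

We spell out two conventions. The mechanisms are differentiable in their latent arguments, as in the original proof. The image $\mathcal X$ is closed, so that it is the support of $\mathbf f(Z^t)$, as made explicit by Lachapelle et al. (2026, Assumption 1). App. A.5 removes the second convention. It matters only for the literal equality $\mathcal X=\hat{\mathcal X}$ below, which can otherwise fail on a null set.

### 2.2 Linear equivalence and its identifiability

A map applied to a sequence acts on each time step.

**Definition 1 (Linear equivalence).** Write $\theta\sim_{\rm lin}\hat\theta$ if $\mathcal X=\hat{\mathcal X}$ and, for some invertible $L\in\mathbb R^{d\times d}$ and some $b,c\in\mathbb R^d$,

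$$
\mathbf T(\mathbf f^{-1}(x))=L\,\mathbf T(\hat{\mathbf f}^{-1}(x))+b, \tag{2}
$$

$$
\hat\lambda(\hat{\mathbf f}^{-1}(x^{<t}),a^{<t})=L^\top\lambda(\mathbf f^{-1}(x^{<t}),a^{<t})+c \tag{3}
$$

for all $x\in\mathcal X$, $1\le t\le T$, $x^{<t}\in\mathcal X^{t-1}$ and $a^{<t}\in\mathcal A^t$.

The next result is due to Khemakhem et al. (2020) and Lachapelle et al. (2022). We prove it in App. A.1.

**Proposition 2 (Linear identifiability).** *Let $\theta$ and $\hat\theta$ be observationally equivalent, and assume:*

1. **[Invertible statistic]** *$\mathbf T$ is a diffeomorphism from $\mathcal Z$ onto $\mathcal U:=\mathbf T(\mathcal Z)$.*
2. **[Sufficient variability]** *The differences between values of $\lambda$ span $\mathbb R^d$.*

*Then $\theta\sim_{\rm lin}\hat\theta$.*

## 3 Partial Disentanglement via Missing Edges

### 3.1 Consistent matrices and consistent models

The following two notions are those of Lachapelle and Lacoste-Julien (2022). Here $\mathbf 1$ is an all-ones matrix and $[\cdot]^+$ is the entrywise positive part.

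**Definition 3 ($S$-consistency).** Let $S$ be a binary matrix with $d$ rows. Call $C\in\mathbb R^{d\times d}$ *$S$-consistent* if it vanishes wherever $[\mathbf 1-S(\mathbf 1-S)^\top]^+$ does.

The $(i,k)$ entry of $S(\mathbf 1-S)^\top$ counts the indices $j$ with $S_{ij}=1$ and $S_{kj}=0$. So the definition says that, for all $i,j,k$,

$$
S_{ij}=1,\quad C_{ik}\ne0\quad\Longrightarrow\quad S_{kj}=1. \tag{4}
$$

**Definition 4 (Consistency).** Write $\theta\sim_{\rm con}\hat\theta$ if, for some permutation matrix $P$,

1. $G^z=P^\top\hat G^zP$ and $G^a=P^\top\hat G^a$, and
2. $\theta\sim_{\rm lin}\hat\theta$ holds with $L=CP^\top$ for a matrix $C$ that is $G^z$-, $(G^z)^\top$- and $G^a$-consistent.

### 3.2 Identifiability up to consistency

The influence of past latents and past actions is measured by the matrices and vectors

$$
J:=D_{z^\tau}\lambda(z^{<t},a^{<t})\,D\mathbf T(z^\tau)^{-1},
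\qquad
\Delta^\ell:=\lambda(z^{<t},\tilde a^{<t})-\lambda(z^{<t},a^{<t}). \tag{5}
$$

Here $\tau<t\le T$ and $z^{<t}\in\mathcal Z^{t-1}$ are arbitrary, and $a^{<t},\tilde a^{<t}\in\mathcal A^t$ differ at most in the entry $a_\ell^\tau$.

**Theorem 5 (Partial disentanglement; Lachapelle and Lacoste-Julien, 2022).** *Let $\theta$ and $\hat\theta$ be observationally equivalent. In addition to Assumptions 1 and 2, assume:*

3. **[Sufficient time-variability]** *The matrices $J$ span the space of matrices supported on $G^z$.*
4. **[Sufficient action-variability]** *For each $\ell$, the vectors $\Delta^\ell$ span the space of vectors supported on column $\ell$ of $G^a$.*
5. **[Sparsity]** *$\|\hat G\|_0\le\|G\|_0$.*

*Then $\theta\sim_{\rm con}\hat\theta$. Moreover, Assumptions 1–3 already give a permutation matrix $P$ with $G^z\subseteq P^\top\hat G^zP$, and Assumptions 1–4 give $G^a\subseteq P^\top\hat G^a$ for the same $P$.*

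This is the detailed form of the theorem, stated in App. A.2.5 of the original paper. The **variability assumptions** are phrased there with finite spanning families, which is equivalent. The original also asks that each $\mathbf T_i$ be minimal, meaning nonconstant, which follows from Assumption 1.

The proof is completed in App. A.3. Its main step says that if $j\to i$ is a true edge, and $i$ and $j$ involve the learned variables $k$ and $m$ respectively, then $m\to k$ is a learned edge. An action counts as involving only itself. Table 1 lists what this replaces.

| Original argument | This paper |
|---|---|
| Linear identifiability, imported | Proved as a change of basis |
| Jacobians of $\hat{\mathbf f}^{-1}\circ\mathbf f$ and of $\hat\lambda$ | Not computed |
| Four sparsity patterns and a chain of inequalities | Not needed, since the rule concerns $\hat G$ itself |
| Two basis lemmas and two four-step lemmas | One rule and one edge count |
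| Intersections of coordinate subspaces, converted into consistency by a further lemma | The substitutions $m=j$ and $k=i$ |

*Table 1: Comparison with the proof of Lachapelle and Lacoste-Julien (2022).*

#### 3.2.1 An example beyond the spanning assumption

Take an undirected simple graph on $\{1,\dots,d\}$ with at least one edge, and let $G^z$ be its adjacency matrix plus the identity. Consider unit-variance Gaussian latents, so that $\mathbf T(z)=z$, with $G^a=0$ and $T\ge2$. Let $\lambda=0$ at $t=1$, and at later times let

$$
\lambda_i=\sin z_i+\sum_{j\text{ adjacent to }i}\sin(z_i-z_j),\qquad z:=z^{t-1}. \tag{6}
$$

This field is a gradient, so every $J$ is symmetric and Assumption 3 fails. However, a missing edge only produces relations of the form $p^\top Jq=0$, and App. A.4 shows that our proof still applies. An observationally equivalent model with no more edges is therefore consistent with this one.

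By (4), $C_{ik}$ can then be nonzero only if the closed neighborhood of $i$ lies within that of $k$. On a cycle of length at least four, $C$ is diagonal and disentanglement is complete.

## 4 Conclusion

We derived partial disentanglement from a change of basis and one implication between edges. The implication treats actions and past latents alike, identifies the graph, and contains all three consistency conditions as special cases. Our argument concerns the exponential family model (1), and we make no claim to shorten the nonparametric theory.

## A Theory

### A.1 Two bases of one space (proof of Proposition 2)

**Step 1: Remove the noise.** Let $Y^t:=\mathbf f(Z^t)$. For each $a$, the characteristic function of $X^{\le T}$ is that of $Y^{\le T}$ times a fixed, nowhere vanishing Gaussian factor. Both models therefore give the same law to the noiseless sequence. Comparing the supports of $Y^1$ gives $\mathcal X=\hat{\mathcal X}$.

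**Step 2: Compare likelihood ratios.** For a history $w=(x^{<t},a^{<t})$, put

$$
\eta(w):=\lambda(\mathbf f^{-1}(x^{<t}),a^{<t}),\qquad u:=\mathbf T\circ\mathbf f^{-1}.
$$

By (1), the law $Q_w$ of $Y^t$ given $Y^{<t}=x^{<t}$ has density proportional to $\exp\{\eta(w)^\top u\}$, with respect to a measure that does not depend on $w$. The same holds with hats.

Conditional laws are unique almost everywhere. So for each $t$ and $a^{<t}$, we have $Q_w=\hat Q_w$ for a dense set of $x^{<t}\in\mathcal X^{t-1}$. Fix one such history $w_0$ and a point $x_0\in\mathcal X$. For any other such history $w$, each model supplies a continuous version of $\log(dQ_w/dQ_{w_0})$, and the two versions must agree on $\mathcal X$. Subtracting the value at $x_0$ cancels the normalizing constants:

$$
\big(\eta(w)-\eta(w_0)\big)^\top\big(u-u(x_0)\big)
=\big(\hat\eta(w)-\hat\eta(w_0)\big)^\top\big(\hat u-\hat u(x_0)\big). \tag{7}
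$$

By continuity in $x^{<t}$, this identity between functions on $\mathcal X$ holds for every $w$.

**Step 3: Change basis.** Let $E$ be the span of the functions (7) as $w$ varies. By the left side and Assumption 2, $E$ is the span of the $d$ functions $u_i-u_i(x_0)$. These are linearly independent, because $u(\mathcal X)=\mathcal U$ is a product of infinite sets. By the right side, $E$ lies in the span of the $d$ functions $\hat u_k-\hat u_k(x_0)$, which must therefore be a second basis of $E$.

Thus $u-u(x_0)=L(\hat u-\hat u(x_0))$ for an invertible $L$, which is (2). Comparing the coordinates of (7) in the second basis gives $\hat\eta(w)-\hat\eta(w_0)=L^\top(\eta(w)-\eta(w_0))$, which is (3). ∎

### A.2 The central lemma

For a $d\times d$ matrix $M$, let $\bar M:=\operatorname{diag}(M,I_{d_a})$. The identity block records that the two models see the same actions.

**Lemma 6 (Edge rule).** *Let $\theta\sim_{\rm lin}\hat\theta$ with matrix $L$. Under Assumptions 1, 3 and 4,*

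$$
G_{ij}=1,\quad L_{ik}\ne0,\quad \bar L_{jm}\ne0\quad\Longrightarrow\quad\hat G_{km}=1.
$$

*Assumption 4 is not needed when $j\le d$.*

*Proof.* In the coordinates $v=\mathbf T(\hat{\mathbf f}^{-1}(x^{<t}))\in\mathcal U^{t-1}$, equations (2) and (3) give

$$
\hat\lambda_k(\mathbf T^{-1}(v),a^{<t})=(L_{\cdot k})^\top\lambda(\mathbf T^{-1}(Lv+b),a^{<t})+c_k. \tag{8}
$$

The argument $\mathbf T^{-1}(Lv+b)=\mathbf f^{-1}(x^{<t})$ ranges over all of $\mathcal Z^{t-1}$. Suppose the three premises hold but $\hat G_{km}=0$. Since $\bar L_{jm}\ne0$, there are two cases.

If $j,m\le d$, the left side of (8) does not depend on any $v_m^\tau$, because $\mathbf T^{-1}$ acts coordinatewise. Differentiating the right side in $v_m^\tau$ gives

$$
(L_{\cdot k})^\top J\,L_{\cdot m}=0\quad\text{for every }J\text{ in (5)}. \tag{9}
$$

By Assumption 3, the matrix unit $e_ie_j^\top$ is a linear combination of such $J$. Hence $L_{ik}L_{jm}=0$, a contradiction.

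If $j=m=d+\ell$, the left side of (8) does not depend on any $a_\ell^\tau$, so

$$
(L_{\cdot k})^\top\Delta^\ell=0\quad\text{for every }\Delta^\ell\text{ in (5)}. \tag{10}
$$

By Assumption 4, $e_i$ is a linear combination of such $\Delta^\ell$. Hence $L_{ik}=0$, again a contradiction. ∎

### A.3 Proof of Theorem 5

Take $L$ from Prop. 2. Some term $\prod_iL_{i,\pi(i)}$ in the expansion of $\det L$ is nonzero. Let $Pe_i=e_{\pi(i)}$, and set

$$
C:=LP,\qquad H:=[P^\top\hat G^zP\ \ \ P^\top\hat G^a].
$$

Then $C$ and $\bar C$ have no zero on their diagonals. With the learned indices relabeled by $\pi$, Lemma 6 reads

$$
G_{ij}=1,\quad C_{ik}\ne0,\quad\bar C_{jm}\ne0\quad\Longrightarrow\quad H_{km}=1. \tag{11}
$$

We make three choices of indices.

**Step 1: Take $k=i$ and $m=j$.** This gives $G\subseteq H$, which is the pair of inclusions in the theorem. The temporal one does not use Assumption 4. Under Assumption 5 we have $\|H\|_0=\|\hat G\|_0\le\|G\|_0$, so $H=G$.

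**Step 2: Take $m=j$.** Now $G_{ij}=1$ and $C_{ik}\ne0$ imply $G_{kj}=1$. By (4), $C$ is $G^z$-consistent and $G^a$-consistent.

**Step 3: Take $k=i$.** Likewise, $G^z_{ij}=1$ and $C_{jm}\ne0$ imply $G^z_{im}=1$. By (4), $C$ is $(G^z)^\top$-consistent.

Since $L=CP^\top$, we conclude that $\theta\sim_{\rm con}\hat\theta$. ∎

### A.4 Weakening the time-variability assumption

This subsection and the next are complements. Neither is used in App. A.1–A.3.

**Corollary 7 (Rank-one variability suffices).** *Thm. 5 remains true with Assumption 3 replaced by the following condition: whenever $p,q\in\mathbb R^d$ satisfy $p^\top Jq=0$ for every $J$ in (5), we have $p_iq_j=0$ for all $(i,j)$ with $G^z_{ij}=1$.*

*Proof.* Assumption 3 served only to pass from (9) to $L_{ik}L_{jm}=0$. The new condition does this with $p=L_{\cdot k}$ and $q=L_{\cdot m}$. ∎

For the mechanisms (6),

$$
p^\top Jq=\sum_ip_iq_i\cos z_i+\sum_{\text{edges }\{i,j\}}(p_i-p_j)(q_i-q_j)\cos(z_i-z_j).
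$$

These cosines are linearly independent, since their frequencies are distinct up to sign. If the sum vanishes identically, then $p_iq_i=0$ for all $i$, and $p_iq_j+p_jq_i=0$ on every edge. As in Zhang et al. (2024), the two relations separate the terms:

$$
(p_iq_j)^2=-(p_iq_i)(p_jq_j)=0.
$$

So the condition of Cor. 7 holds. If $p^\top\lambda$ is constant, then $p^\top Jp=0$ for all $J$, which forces $p=0$. This verifies Assumption 2. Assumptions 1 and 4 are immediate.

### A.5 Decoders whose image is not closed

Without closedness, the clause $\mathcal X=\hat{\mathcal X}$ can be false. Take $d=d_x=d_a=T=1$, $\mathcal A=\{0,1\}$, $G=\hat G=[0\ \ 1]$, $\mathcal Z=[0,\infty)$ and

$$
h(z)=\mathbf T(z)=\mathbf f(z)=e^{-z},\qquad\hat{\mathbf f}(z)=1-e^{-z},\qquad\lambda(a)=a,\qquad\hat\lambda(a)=-a.
$$

In both models the noiseless observation has density proportional to $e^{ay}$ on $(0,1)$, and Assumptions 1–5 hold. Yet $\mathcal X=(0,1]$ and $\hat{\mathcal X}=[0,1)$. The next result shows that such a null discrepancy is all that can go wrong.

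**Proposition 8 (Arbitrary images).** *Drop the convention that images are closed, and let $\mathcal X_0:=\mathcal X\cap\hat{\mathcal X}$. Thm. 5 holds with the clause $\mathcal X=\hat{\mathcal X}$ replaced by "$Y^t\in\mathcal X_0$ almost surely in both models", and with (2) and (3) required on $\mathcal X_0$. If every $\mathcal Z_i$ is an open interval, for instance if $\mathcal Z=\mathbb R^d$, then Thm. 5 holds unchanged.*

*Proof.* The noiseless laws still agree, so $\mathcal X_0$ has probability one and is dense in both images. Steps 2 and 3 of App. A.1 apply on $\mathcal X_0$, because the spanning and independence properties they use pass to dense subsets by continuity. This gives (2) and (3) on $\mathcal X_0$.

The affine bijection $\Phi(v):=Lv+b$ maps $\mathcal U_0:=\hat u(\mathcal X_0)$ onto $u(\mathcal X_0)$. Both sets are dense in $\mathcal U$, so $\Phi$ maps the closure $\overline{\mathcal U}$ onto itself.

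The rest of the proof of Thm. 5 needs only (9) and (10). Relation (10) extends from $\mathcal X_0$ by continuity. For (9), let $\phi(v)$ be the right side of (8), which is differentiable on $(\Phi^{-1}\mathcal U)^{t-1}\subseteq\overline{\mathcal U}^{\,t-1}$. Fix $v$ in this domain, and let $e$ be the unit vector of the coordinate $v_m^\tau$. There are arbitrarily small $\delta\ne0$ with $v+\delta e\in\overline{\mathcal U}^{\,t-1}$, since the factors of this product have no isolated points.

The image under $\mathbf T$ of the base measure is a product measure with support $\overline{\mathcal U}$, and $\mathcal U_0$ has full measure for it. By Fubini's theorem, $\mathcal U_0^{t-1}$ contains points $v'$ and $v''$, within $\delta^2$ of $v$ and $v+\delta e$ respectively, that differ only along $e$. Equation (8) holds at both points and $\hat G_{km}=0$, so

$$
0=\phi(v'')-\phi(v')=\delta\,D\phi(v)e+o(\delta).
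$$

Hence $D\phi(v)e=0$, which is (9).

Finally, suppose each $\mathcal Z_i$ is an open interval. Then $\mathcal U$ is an open box, hence the interior of $\overline{\mathcal U}$, and so $\Phi(\mathcal U)=\mathcal U$. The continuous maps $\mathbf f\circ\mathbf T^{-1}\circ\Phi$ and $\hat{\mathbf f}\circ\mathbf T^{-1}$ agree on $\mathcal U_0$, and therefore on $\mathcal U$. Their images $\mathcal X$ and $\hat{\mathcal X}$ coincide. ∎
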